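\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dr}{dr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Random Circulant Multipliers Make Gaussian and Block Gaussian Elimination Locally Safe for All Toeplitz-like Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Qian and Yan proved that a dense Gaussian multiplier is likely to make all leading blocks of a well-conditioned matrix well conditioned, so that elimination needs no pivoting. Such a multiplier destroys matrix structure, and they asked whether a random circulant multiplier can replace it for Toeplitz and Toeplitz-like inputs. We prove that it can. For every nonsingular $n\times n$ matrix $A$ of displacement rank at most $r$ and a Gaussian circulant matrix $C$, all leading blocks of $AC$ have condition numbers $(n\kappa(A)/\delta)^{O(r^2)}$ with probability at least $1-\delta$. The exponent must grow with $r$. A second preprocessing attains the bound of a dense Gaussian multiplier for every $r$ and increases the displacement rank only by logarithmic factors. Finally we prove that multipliers of bounded displacement rank cannot serve all inputs, even when they are applied on both sides.
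\end{abstract}

\section{Introduction}

\subsection{Overview}

Gaussian elimination with no pivoting (GENP) and block Gaussian elimination invert the leading blocks $M_{k,k}$ of an input matrix $M$, explicitly or implicitly. The conditioning of all their pivots is governed by
$$\chi(M)=\|M\|\max_{1\le k\le n}\|M_{k,k}^{-1}\|.$$
The main result of Pan, Qian and Yan \cite[Corollaries 5.2 and 5.3]{PQY} is that $\chi(AH)$ is likely to be moderate if $A$ is well conditioned and $H$ is a dense Gaussian matrix. In quantitative form, with probability $1-\delta$ one has $\chi(AH)=O(n^2\delta^{-1}\kappa(A))$ in the real case and $O(n^{3/2}\delta^{-1/2}\kappa(A))$ in the complex case.

We extend this theorem to multipliers that preserve displacement structure. Namely, we
\begin{itemize}
\item prove a polynomial bound for one random circulant multiplier and every Toeplitz-like input,
\item recover the full Gaussian bound with a multiplier whose complexity is proportional, up to logarithms, to the displacement rank of the input, and
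\item show that Toeplitz-like multipliers cannot do the same for unstructured inputs.
\end{itemize}

\subsection{Elimination with circulant multipliers}

The Morf--Bitmead--Anderson (MBA) algorithm is recursive block elimination applied to a Toeplitz-like matrix. It runs in nearly linear arithmetic time, but this speed is lost under pivoting or dense preprocessing. A circulant multiplier preserves it. Random circulant multipliers performed well in the tests of \cite{PQY}, yet they fail on the Fourier matrix \cite[Theorem 6.2]{PQY}. Remark 6.1 of that paper asks whether they can fail on any Toeplitz or Toeplitz-like inputs.

In the sense of polynomial bounds they cannot. By Theorem \ref{main}, for every nonsingular $A$ of displacement rank at most $r$,
$$\chi(AC)\le (n\kappa(A)/\delta)^{O(r^2)}$$
with probability at least $1-\delta$. For Toeplitz matrices $r=2$. We assume nothing about the leading blocks of $A$, which may be singular.

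Rotational invariance, on which the dense case rests, is not available here. We use randomness only to show that a certain oblique projector becomes bounded under a diagonal similarity in the Fourier basis. The main work is deterministic: small displacement rank then forces the projector itself to be bounded.

\subsection{The Gaussian bound and the limits of structured multipliers}

For circulant multipliers the exponent must grow at least linearly in $r$. Corollary \ref{cauchy} avoids this growth. We pass to Cauchy-like form by two Fourier transforms and multiply by the identity plus a random matrix of rank
$$s=O\bigl(\min\{n,\ r\log n\log(n\kappa(A))\}+\log(n/\delta)\bigr).$$
The product has displacement rank $O(r+s)$ and satisfies $\chi=O((n+s)\sqrt{n/\delta}\,\kappa(A))$. For $r=n$ this covers every nonsingular matrix, with the bound of a dense complex Gaussian multiplier. For small $r$ the same bound holds and elimination remains superfast.

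For arbitrary inputs, \cite{PQY} proposes products of a few circulant and skew-circulant matrices, possibly applied on both sides. Theorems \ref{neg1} and \ref{neg2} rule out these and all other well-conditioned multipliers of bounded displacement rank that are chosen independently of the input.

\subsection{Related works}

Pan and Zhao \cite{PZ} proved that Gaussian circulant multipliers make all leading blocks nonsingular, exhibited numerically hard inputs, and treated average inputs. Toeplitz preprocessing in exact arithmetic goes back to \cite{KS}. Growth under dense random orthogonal multipliers was bounded in \cite{DGR}, and Urschel \cite{U} found its sharp exponent. Additive perturbations with $O(n)$ random parameters are analyzed in \cite{CDDR}. Neither of the latter two kinds of preprocessing preserves displacement structure. Symmetrization $A\to A^*A$ does, but it depends on the input and squares the condition number. We know of no earlier polynomial bound on $\chi(AC)$ that holds for all well-conditioned Toeplitz matrices $A$.

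Several of our tools have known origins. Lemma \ref{stable} is a version of Kane's comparison of a polynomial with its derivatives at a random point \cite{K}. The cycle estimate in Lemma \ref{weights} is a weak form of a theorem of Rump \cite{R1}. Rump also proved that the distance from a Toeplitz matrix to singularity is attained by a Toeplitz perturbation \cite{R2}. That argument uses persymmetry, which the blocks $(AC)_{k,k}$ lack. The matrix function in Section \ref{det} is modeled on the Riemann--Hilbert problem for orthogonal polynomials \cite{FIK}, and the shape of inequality (\ref{key}) is borrowed from \cite{EMM}.

The passage to Cauchy-like form is from \cite{P90}, \cite{GKO}. The small numerical rank of the resulting off-diagonal blocks underlies the superfast solvers of \cite{MRT}, \cite{CG}; see also \cite{BT}. Random low-rank perturbations of matrices with few small singular values are studied in \cite{PQ}, \cite{SS}. Section \ref{low} combines these ideas.

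\subsection{Organization of the paper}

Sections \ref{defs} and \ref{basic} contain definitions and known facts. Section \ref{det} gives the deterministic estimate, and Section \ref{circ} applies it to circulant multipliers. Sections \ref{low} and \ref{hard} cover the second preprocessing and the hard inputs, and they do not depend on Sections \ref{det} and \ref{circ}. The Appendix lists the Gaussian estimates that we use.

\section{Some definitions}\label{defs}

Matrices are complex unless stated otherwise, $n\ge2$, and $0<\delta<1/2$. We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value (zero if there is none), and $\kappa(A)=\|A\|\,\|A^{-1}\|$. The leading $k\times l$ block of $A$ is $A_{k,l}$, and $\chi(A)=\infty$ if some $A_{k,k}$ is singular. Constants in $O(\cdot)$ are absolute unless stated otherwise. A real or complex {\em Gaussian} matrix has independent standard entries $g$, with $\mathbb E|g|^2=1$.

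The {\em nodes} are $z_a=\exp(2\pi ia/n)$ for $a=0,\dots,n-1$. Write $\Lambda=\diag(z_a)$, and let $F=(z_a^b/\sqrt n)_{a,b=0}^{n-1}$ be the unitary Fourier matrix. The cyclic shift $Z$, given by $Ze_b=e_{b+1\bmod n}$, satisfies $FZF^*=\Lambda$. The circulant matrix $C=\sum_bc_bZ^b$ satisfies $FCF^*=\diag(c(z_a))$, where $c(z)=\sum_bc_bz^b$.

The {\em displacement rank} of $A$ is $\dr(A)=\rank(ZA-AZ)$. It is at most 2 for Toeplitz matrices, including skew-circulant ones. It is subadditive under sums and products and is unchanged by multiplication by a nonsingular circulant matrix. Matrices of bounded displacement rank are {\em Toeplitz-like}.

\section{Block elimination and displacement structure}\label{basic}

We first recall why a bound on $\chi$ makes elimination locally safe in the sense of \cite{PQY}.

\begin{fact}[{\cite[Theorem 3.2]{PQY}}]\label{piv}
Every pivot block of GENP or of recursive block elimination applied to $M$ has norm at most $(1+\chi(M))\|M\|$. Its inverse has norm at most $\chi(M)/\|M\|$.
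\end{fact}

The next lemma is standard (cf. \cite{BT}).

\begin{lemma}\label{decay}
Let $\Lambda_1,\Lambda_2$ be diagonal and let $\rank(\Lambda_1S-S\Lambda_2)\le r$.

(i) If $\|\Lambda_1-\zeta I\|\,\|(\Lambda_2-\zeta I)^{-1}\|\le1/2$ for some $\zeta$, then $\sigma_{rj+1}(S)\le2^{-j}\|S\|$ for all $j\ge0$.

(ii) Suppose the spectra of $\Lambda_1$ and $\Lambda_2$ lie on two arcs of the unit circle at distance at least $1/n$, and let $0<\eta<1$. Then $S$ is within $\eta\|S\|$ of a matrix of rank $O(r\log n\log(n/\eta))$.
\end{lemma}
\begin{proof}
(i) By telescoping, $S-(\Lambda_1-\zeta I)^jS(\Lambda_2-\zeta I)^{-j}$ has rank at most $rj$.

(ii) Cut the first arc into $O(\log n)$ pieces, shrinking geometrically toward its ends, so that the length of each piece is at most half its distance from the second arc. Apply (i) to the rows belonging to each piece, with $j=O(\log(n/\eta))$.
\end{proof}

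\section{Leading blocks of a Toeplitz-like matrix (deterministic estimates)}\label{det}

Here we work in the Fourier basis. Fix $1\le k\le n-1$ and write $X=F_{n,k}$. The range of $X$ consists of the vectors $(p(z_a))_a$ for polynomials $p$ of degree less than $k$.

\begin{theorem}\label{determ}
Let $1\le r\le n\le B$. Suppose that $\|A\|\le B$, $\|A^{-1}\|\le B$, $\rank(\Lambda A-A\Lambda)\le r$, and $X^*AX$ is nonsingular. Write
$$\Pi=X(X^*AX)^{-1}X^*A,\qquad m=\max_{a,b}|\Pi_{ab}|.$$
Suppose also that some weights $d_a$ satisfy
\begin{equation}\label{wt}
1\le d_a\le Bm,\qquad |\Pi_{ab}|\,d_b\le Bd_a\qquad\text{for all }a,b.
\end{equation}
Then $m\le B^{O(r^2)}$.
\end{theorem}

The proof occupies the rest of the section. We write $x\lesssim y$ for $x\le B^{O(r)}y$. We call a matrix function {\em tame} on a set if its entries are at most $B^{O(1)}$ in modulus there. By the Cauchy--Binet formula, pre-multiplication by a tame matrix with at most $r+3$ rows and columns increases the largest $j\times j$ minor by a factor of at most $B^{O(r)}$.

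Let $\Gamma_a$ be the circle of radius $1/n$ about $z_a$, and let $\Gamma$ be the union of these circles. Distinct nodes are at least $4/n$ apart, so each point of $\Gamma$ is at least $1/n$ away from all nodes.

\begin{fact}\label{rat}
(i) Let $\varphi$ be a rational function whose finite poles are nodes and have order at most $r+2$. Suppose that on each $\Gamma_a$ it is within $\varepsilon$ of a function analytic in the closed disc bounded by $\Gamma_a$. Then on $\Gamma$ it is within $n(r+2)\varepsilon$ of its polynomial part.

(ii) A polynomial of degree less than $n$ that is bounded by $\varepsilon$ at the nodes is bounded by $3n\varepsilon$ on $\Gamma$.
\end{fact}
\begin{proof}
(i) By Cauchy's estimate, the Laurent coefficient of $(z-z_a)^{-l}$, for $l\ge1$, is at most $\varepsilon n^{-l}$. (ii) By Fourier inversion, all coefficients are at most $\varepsilon$.
\end{proof}

\subsection{A rational matrix function with $r+2$ rows}

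Factor $A^{-1}\Lambda A-\Lambda=UV$, where $U$ is $n\times r$ and $V$ is $r\times n$, with $\|V\|\le1$ and $\|U\|\le2B^2$. For each index $b$ write $w_b=\Pi e_b-e_b$ and $y_b=Aw_b$, so that $X^*y_b=0$. Let $p_b$ be the polynomial of degree less than $k$ with $p_b(z_a)=\Pi_{ab}$ for all $a$. Define
$$f_b(z)=V(z-\Lambda)^{-1}w_b,\quad g_b(z)=VA^{-1}(z-\Lambda)^{-1}y_b,\quad
q_b(z)=\sum_a\frac{z_a^{1-k}(y_b)_a}{z-z_a}.$$
The equation $X^*y_b=0$ says that $\sum_az_a^{1-k+l}(y_b)_a=0$ for $0\le l<k$. Hence $q_b(z)=O(z^{-k-1})$ at infinity.

Let $W(z)$ and $\widetilde W(z)$ be the $(r+2)\times n$ matrices whose $b$th columns are
$$d_b(z-z_b)\begin{pmatrix}p_b\\ g_b\\ q_b\end{pmatrix}\quad\text{and}\quad
d_b(z-z_b)\begin{pmatrix}p_b\\ f_b\\ q_b\end{pmatrix},$$
respectively. Denote their blocks of rows by $\mathbf p,\mathbf g,\mathbf q$ and $\mathbf p,\mathbf f,\mathbf q$. At infinity,
\begin{equation}\label{inf}
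\mathbf p=O(z^k),\qquad \mathbf f,\mathbf g=O(1),\qquad \mathbf q=O(z^{-k}).
\end{equation}
The factorization $UV$ gives the identities
\begin{align}
(z-\Lambda)A^{-1}(z-\Lambda)^{-1}y_b&=w_b+Ug_b(z),\label{id1}\\
(z-\Lambda)A(z-\Lambda)^{-1}w_b&=y_b-AUf_b(z).\label{id2}
\end{align}
Multiplying them by $V(z-\Lambda)^{-1}$ and $VA^{-1}(z-\Lambda)^{-1}$, respectively, we obtain
\begin{equation}\label{frame}
\mathbf f=(I-V(z-\Lambda)^{-1}U)\,\mathbf g,\qquad
\mathbf g=(I+VA^{-1}(z-\Lambda)^{-1}AU)\,\mathbf f.
\end{equation}
Both transformations are tame on $\Gamma$.

\begin{lemma}\label{local}
Fix a node $z_a$.

(i) The matrix $N_a(z)$ with the blocks of rows
$$\mathbf p,\qquad \mathbf g-z_a^{k-1}(VA^{-1}e_a)\mathbf q,\qquad (z-z_a)\mathbf q$$
is analytic at $z_a$, and its $a$th column vanishes there.

(ii) Some combination $\mathbf t$ of the rows of $W$, with coefficients tame on $\Gamma_a$, is analytic in the disc bounded by $\Gamma_a$, and its $a$th entry at $z_a$ equals $d_a$.

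(iii) There is a unit lower triangular matrix $L_a(z)$, tame on $\Gamma_a$ and with middle diagonal block $I_r$, such that $L_a\widetilde W$ is analytic in this disc.
\end{lemma}
\begin{proof}
(i) The stated row operations remove the pole of each vector $(p_b,g_b,q_b)$. The $a$th column of $W$ has the further factor $z-z_a$.

(ii) Let $z\to z_a$ in the $a$th coordinate of (\ref{id1}). We find that $e_a^TUg_b$ is analytic at $z_a$ with value $(A^{-1})_{aa}(y_b)_a-(w_b)_a$. Therefore
$$p_b+e_a^TUg_b-(A^{-1})_{aa}z_a^{k-1}(z-z_a)q_b$$
is analytic at $z_a$. Its value there is $\Pi_{ab}-(w_b)_a$, which is 1 for $b=a$ and 0 otherwise. Take the same combination of $\mathbf p,\mathbf g,\mathbf q$ and divide it by $z-z_a$.

(iii) Likewise (\ref{id2}) shows that $e_a^TAUf_b$ is analytic at $z_a$ with value $(y_b)_a-A_{aa}(w_b)_a$. Consider
$$f_b-\frac{Ve_a\,p_b}{z-z_a}\qquad\text{and}\qquad q_b-z_a^{1-k}\,\frac{A_{aa}p_b+e_a^TAUf_b}{z-z_a}.$$
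Both have at most simple poles at $z_a$. For $b\ne a$ the residues vanish, because $p_b(z_a)=(w_b)_a$. For $b=a$ the factor $z-z_b$ removes the poles.
\end{proof}

\subsection{An inequality for the minors}

Let $\mu_j$ be the largest modulus of a $j\times j$ minor of $W(z)$ for $z\in\Gamma$. We set $\mu_0=1$, and $\mu_j=0$ if there are no such minors. In particular $\mu_{r+3}=0$.

Choose $a_1,a_0$ with $|\Pi_{a_1a_0}|=m$. If $a_1=a_0$, then (\ref{wt}) gives $m\le B$, so we assume that $a_1\neq a_0$. By (\ref{wt}),
\begin{equation}\label{d0}
d_{a_0}\le Bd_{a_1}/m\le B^2.
\end{equation}
By (\ref{wt}) and Fact \ref{rat}(ii), $\mu_1\le B^{O(1)}m$. The entry of $\mathbf p(z_{a_1})$ in column $a_0$ has modulus at least $m/n$. The maximum principle thus gives a point $z^*\in\Gamma_{a_1}$ with
\begin{equation}\label{star}
|\mathbf p(z^*)e_{a_0}|\ge m/n\ge B^{-O(1)}\mu_1.
\end{equation}

\begin{lemma}
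For $1\le j\le r+2$,
\begin{equation}\label{key}
\mu_j\lesssim\mu_{j-1}+\sqrt{\mu_{j-1}\mu_{j+1}}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\rho=\sqrt{\mu_{j-1}\mu_{j+1}}$ and $\varepsilon=\mu_{j-1}+\rho$. A minor has order $j$ unless we say otherwise, and all bounds refer to moduli.

{\em Step 1. Every minor of $N_a(z_a)$ containing the row $\mathbf p$ is $\lesssim\rho$.}

By the maximum principle, the minors of order $j-1$ of $N_a$ are $\lesssim\mu_{j-1}$ in the disc bounded by $\Gamma_a$. By (\ref{wt}), the entries of $\mathbf p(z_a)$ are at most $2Bd_a$. Expansion along this row bounds our minor by $B^{O(r)}d_a\mu_{j-1}$.

For a second bound, recall that the minor vanishes if it contains column $a$. Otherwise adjoin that column and the row $\mathbf t$ of Lemma \ref{local}(ii). At $z_a$ this multiplies the minor by $\pm d_a$. The enlarged minor is analytic in the disc and is $\lesssim\mu_{j+1}$ on $\Gamma_a$. Hence our minor is $\lesssim\mu_{j+1}/d_a$. Now take the geometric mean of the two bounds.

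{\em Step 2. Minors of $W$ containing $\mathbf p$.}

Fix a set $J$ of $j$ columns. Let $Q$ be a minor of $W$ in these columns that contains both $\mathbf p$ and $\mathbf q$. Then $Q=Q_a/(z-z_a)$, where $Q_a$ is the corresponding minor of $N_a$. By Step 1, $Q$ has at most simple poles, with residues $\lesssim\rho$. By (\ref{inf}) it is bounded at infinity. Therefore
\begin{equation}\label{Q}
|Q(z)-Q(\infty)|\lesssim\rho\qquad\text{on }\Gamma.
\end{equation}
Let $\gamma_J$ be the largest of the values $|Q(\infty)|$. For $j=1$ set $\gamma_J=0$.

Next let $P$ be a minor in the columns $J$ that contains $\mathbf p$ but not $\mathbf q$. By multilinearity, $P$ is the corresponding minor of $N_a$ plus a combination of at most $r$ minors $Q$ with constant tame coefficients. Thus $P$ has at most simple poles, with residues $\lesssim\rho$. By Step 1 and (\ref{Q}), its mean over each $\Gamma_a$ is $\lesssim\gamma_J+\rho$. By Fact \ref{rat}(i), the polynomial part of $P$ is then $\lesssim\gamma_J+\rho$ at every node. This polynomial has degree at most $k<n$, so Fact \ref{rat}(ii) applies. We conclude that
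\begin{equation}\label{P}
\text{all minors of $W$ in columns $J$ containing $\mathbf p$ are $\lesssim\gamma_J+\rho$ on $\Gamma$.}
\end{equation}

{\em Step 3. If $a_0\in J$, then $\gamma_J\lesssim\varepsilon$.}

We may assume that $j\ge2$. Write $a=a_0$. The mean of $Q$ over $\Gamma_a$ is $Q_a'(z_a)$. Expand $Q_a=\sum_{b\in J}(\mathbf pe_b)K_b$ along its first row. The cofactors $K_b$ and, by Cauchy's estimate, their derivatives are $\lesssim\mu_{j-1}$ at $z_a$. For $b\ne a$ the cofactor contains column $a$, so $K_b(z_a)=0$. Consequently
$$Q_a'(z_a)=d_a\Pi_{aa}K_a(z_a)+\sum_{b\in J}(\mathbf p(z_a)e_b)K_b'(z_a),$$
which is $\lesssim d_a\mu_{j-1}$. Apply (\ref{d0}) and (\ref{Q}).

{\em Step 4. All minors of $W(z^*)$ are $\lesssim\varepsilon$.}

Let $\alpha$ be the entry in (\ref{star}). By Step 3 and (\ref{P}), the minors of $W(z^*)$ containing this entry are $\lesssim\varepsilon$. One step of row and column elimination with the pivot $\alpha$ turns $W(z^*)$ into $\diag(\alpha,S)$, up to the order of columns. By (\ref{star}) the multipliers are at most $B^{O(1)}$. So this step and its inverse change the largest minor by a factor of at most $B^{O(r)}$, and the entries of $S$ are $\lesssim|\alpha|$.

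Up to sign, the products of $\alpha$ with the minors of $S$ of order $j-1$ are exactly the minors of $W(z^*)$ containing $\alpha$. Expansion along a row bounds the minors of $S$ of order $j$ by $B^{O(r)}$ times the largest such product. This proves the claim.

By (\ref{Q}) at $z=z^*$, we now have $\gamma_J\lesssim\varepsilon$ for every $J$. By (\ref{P}), all minors of $W$ containing $\mathbf p$ are $\lesssim\varepsilon$ on $\Gamma$.

{\em Step 5. The remaining minors.}

By (\ref{frame}), the minors of $\widetilde W(z^*)$ are $\lesssim\varepsilon$, and so are all minors of $\widetilde W$ containing $\mathbf p$, on the whole of $\Gamma$.

Consider a minor formed from rows of $\mathbf f$ only. By Lemma \ref{local}(iii), on each $\Gamma_a$ it differs from a function analytic in the disc by a combination of minors containing $\mathbf p$, with coefficients $\lesssim1$. It is bounded at infinity. By Fact \ref{rat}(i) it is constant on $\Gamma$ up to an error $\lesssim\varepsilon$. Being $\lesssim\varepsilon$ at $z^*$, it is $\lesssim\varepsilon$ on $\Gamma$.

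Finally consider a minor of $\widetilde W$ containing $\mathbf q$ but not $\mathbf p$. By Lemma \ref{local}(iii), it differs from an analytic function by a similar combination of minors already bounded. By (\ref{inf}) it vanishes at infinity, so it too is $\lesssim\varepsilon$ on $\Gamma$.

All minors of $\widetilde W$ are now bounded, and (\ref{frame}) gives $\mu_j\lesssim\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{determ}]
Let $\beta=B^{O(r)}\ge1$ be the factor implicit in (\ref{key}). If $\mu_{j+1}\le t\mu_j$, then
$$\mu_j\le\beta\mu_{j-1}+\beta\sqrt{t\mu_{j-1}\mu_j}\le\beta\mu_{j-1}+\tfrac12\beta^2t\mu_{j-1}+\tfrac12\mu_j,$$
and so $\mu_j\le(2\beta+\beta^2t)\mu_{j-1}$. Start from $\mu_{r+3}=0$ and descend to $j=1$. This gives $\mu_1\le(3\beta^2)^{r+2}$, while $m\le n\mu_1$ by (\ref{star}).
\end{proof}

\section{Benefits of using random circulant multipliers}\label{circ}

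We call a vector $c\in\mathbb R^n$ {\em admissible} if its coordinates are independent, have densities bounded by 1, and have second moments at most 1. This includes Gaussian vectors and the uniform vectors of \cite[Example 6.1]{PQY}.

\subsection{From a random point to diagonal weights}

\begin{lemma}\label{stable}
Let $c$ be admissible and let $g:\mathbb C^n\to\mathbb C^N$ be a polynomial map of degree at most $n$. With probability at least $1-\delta$,
$$\|g(c+h)-g(c)\|\le\tfrac12\|g(c)\|\quad\text{for all $h\in\mathbb C^n$ with }\|h\|\le\delta/(50n^5).$$
\end{lemma}
\begin{proof}
Condition on all coordinates except $c_i$. For a scalar $g$, the inequality $|\partial_ig|>x|g|$ forces $c_i$ to lie within $n/x$ of one of at most $n$ roots. Its probability is therefore at most $2n^2/x$.

For a vector $g$, take an independent complex Gaussian vector $u$. With probability at least $e^{-1/4}-e^{-4}>1/2$ we have $|u^*\partial_ig|\ge\|\partial_ig\|/2$ and $|u^*g|\le2\|g\|$. The scalar bound for $u^*g$, with $x/4$ in place of $x$, gives
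$$\Pr\{\|\partial_ig(c)\|>x\|g(c)\|\}\le16n^2/x.$$
Apply this for all $i$ to the derivative tensors $\nabla^lg$, $0\le l<n$, with their Euclidean norms and $x=16n^4/\delta$. With probability at least $1-\delta$ we obtain $\|\nabla^lg(c)\|\le(\sqrt n\,x)^l\|g(c)\|$ for all $l$. Taylor's formula bounds the relative change by $\exp(\sqrt n\,x\|h\|)-1<1/2$.
\end{proof}

\begin{lemma}\label{weights}
Let $0<\varepsilon\le1$. Suppose that $\|(I+\Delta\Pi)^{-1}\|\le K$ for all complex diagonal matrices $\Delta$ with $\|\Delta\|\le\varepsilon$. Then some weights satisfy
$$1\le d_a\le8n^2K/\varepsilon,\qquad |\Pi_{ab}|\,d_b\le(2n/\varepsilon)\,d_a\qquad\text{for all }a,b.$$
\end{lemma}
\begin{proof}
Write $\tau=1/(4nK)$. Form $\Pi'$ by replacing every entry of $\Pi$ of modulus less than $\tau$ by $\tau$. Then $\|\Pi'-\Pi\|\le1/(2K)$, so $I+\Delta\Pi'$ is nonsingular whenever $\|\Delta\|\le\varepsilon$.

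Take a simple cycle of indices, with successor map $a\mapsto a^+$. Let $\nu$ be the geometric mean of the values $|\Pi'_{aa^+}|$ along it. Choose a vector $x$ supported on the cycle, with nonzero moduli satisfying $|\Pi'_{aa^+}x_{a^+}|=\nu|x_a|$ and with independent uniform phases.

A uniform point of the unit circle lies in a given disc of radius $t\le1/2$ with probability at most $t/2$. By a union bound, some choice of phases gives $|(\Pi'x)_a|\ge\nu|x_a|/(2n)$ on the whole cycle. Set $\Delta_{aa}=-x_a/(\Pi'x)_a$ there and $\Delta_{aa}=0$ elsewhere. Then $(I+\Delta\Pi')x=0$ and $\|\Delta\|\le2n/\nu$. Hence $\nu<2n/\varepsilon$.

Give the edge $a\to b$ the weight $\varepsilon|\Pi'_{ab}|/(2n)$. Let $d_a$ be the largest product of weights along a walk starting at $a$, the empty walk included. It is finite because every cycle has product less than 1. By construction, $|\Pi'_{ab}|d_b\le(2n/\varepsilon)d_a$. Since $|\Pi'_{ab}|\ge\max\{\tau,|\Pi_{ab}|\}$, it remains to rescale so that $\min_ad_a=1$.
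\end{proof}

\subsection{Supporting GENP with circulant multipliers}

\begin{theorem}\label{main}
Let $A$ be a nonsingular $n\times n$ matrix with $\dr(A)\le r$, where $1\le r\le n$. Let $C$ be a circulant matrix whose first column $c$ is admissible. Then, with probability at least $1-\delta$,
$$\kappa(C)\le32n^2/\delta^2\qquad\text{and}\qquad\chi(AC)\le(n\kappa(A)/\delta)^{O(r^2)}.$$
\end{theorem}
\begin{proof}
Scale $A$ so that $\|A\|=1$. By Markov's inequality, $\|C\|\le\sum_b|c_b|\le4n/\delta$ except with probability $\delta/4$. Conditioning on all coordinates but $c_0$ shows that $\|C^{-1}\|=1/\min_a|c(z_a)|\le8n/\delta$ except with probability $\delta/4$.

We have $(AC)_{k,k}=(AF^*)_{k,n}\diag(c(z_a))F_{n,k}$. The first factor has rank $k$, and all $k\times k$ minors of the last are nonzero Vandermonde determinants. By the Cauchy--Binet formula, $\det(AC)_{k,k}$ is a nonzero polynomial in the values $c(z_a)$, and hence in $c$. It is thus nonzero almost surely.

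For every $k<n$ apply Lemma \ref{stable}, with $\delta/(4n)$ in place of $\delta$, to the determinant and the adjugate of $(AC)_{k,k}$. All the events listed hold together with probability at least $1-\delta$. Assume them and fix $k<n$.

Write $\widehat A=FACF^*$, $X=F_{n,k}$, and $M(\Delta)=X^*\widehat A(I+\Delta)X$, so that $M(0)=(AC)_{k,k}$. A diagonal factor $I+\Delta$ amounts to changing $c$ by a complex vector of norm at most $\|C\|\,\|\Delta\|$. Comparing determinants and adjugates, we find $\varepsilon=(\delta/n)^{O(1)}$ such that
$$\|M(\Delta)^{-1}\|\le3\sqrt n\,\|M(0)^{-1}\|\qquad\text{whenever }\|\Delta\|\le\varepsilon.$$
Write $\Pi=XM(0)^{-1}X^*\widehat A$ and $m=\max|\Pi_{ab}|$. Since $\Pi$ is a nonzero projector, $m\ge1/n$. Since $M(0)^{-1}=X^*\Pi\widehat A^{-1}X$,
\begin{equation}\label{back}
\|M(0)^{-1}\|\le nm\|\widehat A^{-1}\|.
\end{equation}
The Woodbury formula gives $(I+\Delta\Pi)^{-1}=I-\Delta XM(\Delta)^{-1}X^*\widehat A$. Hence Lemma \ref{weights} applies with $K=4n^{3/2}\kappa(\widehat A)m$. Moreover $\rank(\Lambda\widehat A-\widehat A\Lambda)=\dr(AC)\le r$.

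Thus $\widehat A$ satisfies all assumptions of Theorem \ref{determ} with $B=(n\kappa(A)/\delta)^{O(1)}$. That theorem and (\ref{back}) give the claimed bound for $k<n$. For $k=n$ it follows from the bound on $\kappa(C)$.
\end{proof}

\begin{corollary}
For a nonsingular Toeplitz or Toeplitz-like matrix $A$, with probability at least $1-\delta$ all pivot blocks of GENP, of block elimination and of the MBA algorithm applied to $AC$ have norms at most $N\|AC\|$ and inverses of norms at most $N/\|AC\|$. Here $N$ is polynomial in $n$, $\kappa(A)$ and $1/\delta$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} and Fact \ref{piv}.
\end{proof}

The preprocessing does not slow down the MBA algorithm. Indeed $\dr(AC)=\dr(A)$, and a displacement generator of $AC$ is obtained from one of $A$ in $O(rn\log n)$ operations.

\section{Attaining the Gaussian bound with structured preprocessing}\label{low}

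\begin{theorem}\label{lowrank}
Let $A$ be nonsingular. For $1\le k<n$ let $A^{[k]}$ be its block in the first $k$ rows and the last $n-k$ columns. Suppose that $\sigma_{\rho+1}(A^{[k]})\le1/(2\|A^{-1}\|)$ for all $k$. Take an integer $s\ge\max\{8\rho,\,32\ln(10n/\delta)\}$, a real $n\times s$ Gaussian matrix $G$, and an independent complex $s\times s$ Gaussian matrix $K$. Write
$$H=I+\frac{GKG^T}{128(n+s)\sqrt s}.$$
Then, with probability at least $1-\delta$,
$$\|H-I\|\le1/8\qquad\text{and}\qquad\chi(AH)=O\bigl((n+s)\sqrt{n/\delta}\;\kappa(A)\bigr).$$
\end{theorem}
\begin{proof}
Write $H=I+\varepsilon WKW^T$, where $W=G/(2\sqrt{n+s})$ and $\varepsilon=1/(32\sqrt s)$.

Fix $k$. Write $X=I_{n,k}$ and $A_{k,n}=RY^*$, where $Y$ has $k$ orthonormal columns and $\|R^{-1}\|\le\|A^{-1}\|$. Then $(AH)_{k,k}=RM$ for $M=Y^*HX$, and it suffices to bound $\|M^{-1}\|$.

The last $n-k$ columns of $Y^*$ form the matrix $R^{-1}A^{[k]}$, which has at most $\rho$ singular values above $1/2$. Hence the number $p$ of singular values of $Y^*X$ below $1/2$ is at most $\rho$. After unitary changes of the columns of $X$ and $Y$, we can write $X=(X_1\,|\,X_2)$, $Y=(Y_1\,|\,Y_2)$ and $Y^*X=\diag(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ has order $p$ and $\|\Sigma_2^{-1}\|\le2$.

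Apply Fact \ref{ds} with $t=\sqrt s/4$ to $G$, to the normalized real and imaginary parts of $K$, and to the restrictions of $G^T$ to the real spans of the real and imaginary parts of $X_1$ and of $Y_1$. These spans have dimension at most $2\rho$. Except with probability $(2n+3)e^{-s/32}\le\delta/2$, we have for all $k$
\begin{equation}\label{ev}
\|W\|\le1,\quad\|\varepsilon K\|\le\tfrac18,\quad
\sigma_p(W^TX_1),\ \sigma_p(W^TY_1)\ge\tfrac18\sqrt{s/(n+s)}.
\end{equation}
If $p=0$, then the last bounds are void and $\|M^{-1}\|\le8/3$. So let $p\ge1$. Let $O_1$ and $O_2$ be orthonormal bases of the ranges of $W^TY_1$ and $W^TX_1$. Write $U=Y^*WO_1$ and $V=X^*WO_2$.

Take $x=(x_1,x_2)$ and $u=W^TXx$. Under (\ref{ev}), the second block row of $M$ gives $\|x_2\|\le2\|Mx\|+\|u\|/4$. The component of $u$ in the range of $O_2$ has norm $\|V^*x\|$, and the orthogonal component has norm at most $\|x_2\|$. Hence $\|x_2\|$, $\|u\|$ and $\|W^TX_1x_1\|$ are all $O(\|Mx\|+\|V^*x\|)$. The same argument applies to $M^*$. Thus, for some $\alpha=O(\sqrt{(n+s)/s})$ and all $x$,
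\begin{equation}\label{obs}
\|x\|\le\alpha(\|Mx\|+\|V^*x\|),\qquad\|x\|\le\alpha(\|M^*x\|+\|U^*x\|).
\end{equation}
For nonsingular $M$ these bounds imply that
\begin{equation}\label{mi}
\|M^{-1}\|\le\alpha(1+\|V^*M^{-1}\|)\le\alpha+\alpha^2(1+\|V^*M^{-1}U\|).
\end{equation}

Given $G$, the $p\times p$ matrix $K_0=O_1^*KO_2$ is Gaussian, and $M=M'+\varepsilon UK_0V^*$ with $M'$ independent of $K_0$. Condition on $G$ and $M'$. If $M'$ and $T=V^*M'^{-1}U$ are nonsingular, then $M$ is nonsingular almost surely and
$$V^*M^{-1}U=(T^{-1}+\varepsilon K_0)^{-1}.$$
By Fact \ref{bk}, this matrix has norm at most $\varepsilon^{-1}\sqrt{2np/\delta}=O(s\sqrt{n/\delta})$ except with probability $\delta/(2n)$. Then (\ref{mi}) gives $\|M^{-1}\|=O((n+s)\sqrt{n/\delta})$.

In the remaining case, approximate $M'$ by a sequence of matrices with both nonsingularity properties. This is possible because $U$ and $V$ have full column rank. With probability at least $1-\delta/(2n)$, the bound from Fact \ref{bk} holds for infinitely many terms. Also (\ref{obs}) eventually holds with $2\alpha$ in place of $\alpha$. So the estimate for $\|M^{-1}\|$ passes to the limit. A union bound over $k$ completes the proof.
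\end{proof}

Write $F_-=F\diag(e^{\pi ib/n})_{b=0}^{n-1}$ and $\Lambda_-=e^{\pi i/n}\Lambda$.

\begin{corollary}\label{cauchy}
Given $n$, $r\ge1$, $\kappa\ge1$ and $\delta$, there is an integer
$$s=O\bigl(\min\{n,\ r\log n\log(n\kappa)\}+\log(n/\delta)\bigr)$$
with the following property. Let $\dr(A)\le r$ and $\kappa(A)\le\kappa$, let $H$ be as in Theorem \ref{lowrank}, and write $M=FAF_-^*H$. Then $\rank(\Lambda M-M\Lambda_-)\le r+1+2s$, and with probability at least $1-\delta$,
$$\chi(M)=O\bigl((n+s)\sqrt{n/\delta}\;\kappa(A)\bigr).$$
\end{corollary}
\begin{proof}
The matrix $F_-^*\Lambda_-F_-$ is the skew-cyclic shift, which differs from $Z$ in one entry. Hence $\widehat A=FAF_-^*$ satisfies $\rank(\Lambda\widehat A-\widehat A\Lambda_-)\le r+1$. The row and column nodes of $\widehat A^{[k]}$ lie on two arcs at distance at least $1/n$. Lemma \ref{decay}(ii) with $\eta=1/(2\kappa)$ supplies the value $\rho$ for Theorem \ref{lowrank}, and $\rho=n$ is always allowed. Finally $\rank(M-\widehat A)\le s$.
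\end{proof}

Recursive block elimination for this Cauchy-like matrix $M$ takes $(r+s)^2n\log^{O(1)}n$ arithmetic operations \cite[Chapter 5]{P01}.

\section{Hard inputs for structured multipliers}\label{hard}

\subsection{One-sided preprocessing}

\begin{theorem}\label{neg1}
(i) For every $k\le n$ there is a unitary matrix $A$ with $\dr(A)\le4k$ such that $\chi(AC)\ge(n/(2\pi k))^{k-1}$ for every circulant matrix $C$.

(ii) If $n\ge20$ and $\dr(H)\le s$, then $\chi(FH)\ge2^{\,n/(20(s+1))-3}$.
\end{theorem}
\begin{proof}
(i) Choose a unitary $A$ that has the same first $k$ rows as $F$ and is the identity on the complement of a subspace of dimension at most $2k$. Then $\dr(A)\le4k$ and $(AC)_{k,k}=\diag(c(z_a))_{a<k}\,F_{k,k}$. The coefficient vector of $(z-1)^{k-1}$ has norm at least 1, and $F_{k,k}$ maps it to a vector of norm at most $(2\pi k/n)^{k-1}$.

(ii) Write $k=\lfloor n/10\rfloor$ and $S=(FH)_{k,k}$, and let $Z_k$ be the cyclic shift of order $k$. The matrices $(FHZ)_{k,k}$ and $SZ_k$ differ in one column, so $\rank(\Lambda_{k,k}S-SZ_k)\le s+1$. Let $V$ consist of $v=\lfloor n/20\rfloor$ orthonormal eigenvectors of $Z_k$ whose eigenvalues have nonpositive real parts. These eigenvalues are at least $\sqrt2$ away from 1, while $\|\Lambda_{k,k}-I\|\le\pi/5$. Lemma \ref{decay}(i) gives
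$$\sigma_k(S)\le\sigma_v(SV)\le2^{-\lfloor(v-1)/(s+1)\rfloor}\|S\|.\qedhere$$
\end{proof}

\subsection{Two-sided preprocessing}

\begin{theorem}\label{neg2}
Fix $s$, and let $n=2L^6$ for an integer $L\to\infty$. Take any distribution of pairs $(H_1,H_2)$ of $n\times n$ matrices of displacement rank at most $s$. Then there is a matrix $A$, with all singular values in $[1/2,3/2]$, such that with probability $1-o(1)$
$$\sigma_{n/2}\bigl((H_1AH_2)_{n/2,n/2}\bigr)=O(2^{-L})\,\|H_1\|\,\|H_2\|.$$
\end{theorem}
\begin{proof}
Constants may depend on $s$. By averaging, it suffices to fix $H_1,H_2$ of norm 1 and to prove the claim, uniformly in them, for a random $A$.

Work in the Fourier basis, and split the nodes into $L$ arcs of $m=2L^5$ nodes each. Let $A$ be block bidiagonal with diagonal blocks $U_i$ and superdiagonal blocks $V_i/2$, where $U_i,V_i$ are independent Haar unitary matrices. Its singular values are as stated. Write $k=n/2$ and $P=F_{n,k}F_{n,k}^*$. We must bound $\sigma_k(PH_1AH_2P)$.

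Write $S\simeq S'$ if $S-S'$ is the sum of a matrix of rank $O(L^3)$ and a matrix of norm $O(2^{-L})$. The commutators of $\Lambda$ with $H_1$, $H_2$ and $P$ have bounded rank. By Lemma \ref{decay}(ii), each block row of these matrices, with its diagonal block removed, is within $2^{-L}/L$ of a matrix of rank $O(L^2)$. So each of the three matrices is $\simeq$ its block diagonal part.

A diagonal block $P_i$ of $P$ has trace $m/2$. Also $P_i-P_i^2=E_iE_i^*$, where $E_i$ is the rest of its block row. Thus all but $O(L^2)$ eigenvalues of $P_i$ are within $O(2^{-L})$ of 0 or 1. It follows that $P$ is $\simeq$ a block diagonal orthogonal projector whose blocks all have rank $m/2$. Consequently
$$PH_1AH_2P\simeq R_1TR_2,\qquad T=Y^*AX,\qquad\|R_1\|,\|R_2\|\le1.$$
Here $X$ and $Y$ do not depend on $A$ and are block diagonal, with $m\times(m/2)$ blocks having orthonormal columns. The $k\times k$ matrix $T$ is block bidiagonal. Its blocks are $T_i$ and $N_i/2$, where $T_i,N_i$ are distributed as the leading half-size blocks of independent Haar unitary matrices of order $m$.

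Write $d=L^4$, and fix a $d$-dimensional subspace $\mathcal S$ of $\mathbb C^{m/2}$. By Fact \ref{sub}, except with probability $O(e^{-d})$, we have $\|N_ix\|\ge\|x\|/2$ on $\mathcal S$.

With the same exceptional probability, $\|T_i^{-1}x\|\ge8\|x\|$ on $\mathcal S$. To see this, use invariance to let $\mathcal S$ be the span of the first $d$ coordinate vectors. Then $T_i^{-1}\mathcal S$ is the kernel of the other rows of $T_i$. Condition on these rows of the Haar matrix. It maps the kernel isometrically onto a uniformly random $d$-dimensional subspace of the remaining $m/2+d$ coordinates. By Fact \ref{sub}, the projection of this subspace onto the first $d$ coordinates has norm $O(\sqrt{d/m})=o(1)$.

Now let $x_L$ range over $\mathcal S$, and put $x_i=-T_i^{-1}N_ix_{i+1}/2$ for $i=L-1,\dots,1$. By independence, with probability $1-o(1)$ we have $\|x_i\|\ge2\|x_{i+1}\|$ for all $i$ and all $x_L$. The vector $x=(x_1,\dots,x_L)$ then satisfies $\|Tx\|=\|T_Lx_L\|\le2^{1-L}\|x\|$. So $T$ has at least $L^4$ singular values not exceeding $2^{1-L}$. Since $L^4$ exceeds the rank error $O(L^3)$, the theorem follows.
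\end{proof}

\section{Conclusions}

The theorem of \cite{PQY} extends to multipliers that keep elimination superfast. One random circulant multiplier gives polynomial bounds for every Toeplitz-like input. Two Fourier transforms and a random low-rank modification of the identity give the bound of a dense Gaussian multiplier. Toeplitz-like multipliers do not suffice for unstructured inputs, whether they are applied on one side or on both.

Two limitations should be kept in mind. First, we have not optimized the exponent in Theorem \ref{main}, and its true order lies between $r$ and $r^2$. Second, like the theorem that we extend, our results bound the exact pivot blocks and their inverses. They are not a rounding-error analysis of an implementation that operates on displacement generators.

\appendix
\section{Estimates for Gaussian matrices}

\begin{fact}[\cite{DS}]\label{ds}
Let $G$ be a real $l\times d$ Gaussian matrix and let $t\ge0$. Each of the bounds $\|G\|\le\sqrt l+\sqrt d+t$ and $\min_{\|x\|=1}\|Gx\|\ge\sqrt l-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$.
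\end{fact}

\begin{fact}[\cite{BKMS}]\label{bk}
For a fixed $p\times p$ matrix $T$ and a complex $p\times p$ Gaussian matrix $K$, we have $\Pr\{\|(T+K)^{-1}\|>x\}\le p/x^2$ for all $x>0$.
\end{fact}

\begin{fact}\label{sub}
Let $d=o(N)$. Except with probability $O(e^{-d})$, for all unit vectors of a uniformly random $d$-dimensional subspace of $\mathbb C^N$, the projection onto $l$ fixed coordinates has norm $(1+o(1))(\sqrt l+O(\sqrt d))/\sqrt N$.
\end{fact}
\begin{proof}
Realize the subspace as the set of vectors $G_1x+iG_2x$, where $(G_1\,|\,G_2)$ is a real $N\times2d$ Gaussian matrix. Apply Fact \ref{ds} with $t=\sqrt{2d}$ to this matrix and to its $l$ chosen rows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, {\em Comm. Pure Appl. Math.} 74 (2021).
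\bibitem{BT} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, {\em SIAM J. Matrix Anal. Appl.} 38 (2017).
\bibitem{CG} S. Chandrasekaran, M. Gu, X. Sun, J. Xia, J. Zhu, A superfast algorithm for Toeplitz systems of linear equations, {\em SIAM J. Matrix Anal. Appl.} 29 (2007).
\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson, Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193.
\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{DGR} J. Demmel, L. Grigori, A. Rusciano, An improved analysis and unified perspective on deterministic and randomized low-rank matrix approximation, {\em SIAM J. Matrix Anal. Appl.} 44 (2023).
\bibitem{EMM} A. Eskin, G. Margulis, S. Mozes, Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture, {\em Ann. of Math.} 147 (1998).
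\bibitem{FIK} A. S. Fokas, A. R. Its, A. V. Kitaev, The isomonodromy approach to matrix models in 2D quantum gravity, {\em Comm. Math. Phys.} 147 (1992).
\bibitem{GKO} I. Gohberg, T. Kailath, V. Olshevsky, Fast Gaussian elimination with partial pivoting for matrices with displacement structure, {\em Math. Comp.} 64 (1995).
\bibitem{KS} E. Kaltofen, B. D. Saunders, On Wiedemann's method of solving sparse linear systems, {\em Proc. AAECC-9}, 1991.
\bibitem{K} D. M. Kane, A small PRG for polynomial threshold functions of Gaussians, {\em Proc. FOCS}, 2011.
\bibitem{MRT} P. G. Martinsson, V. Rokhlin, M. Tygert, A fast algorithm for the inversion of general Toeplitz matrices, {\em Comput. Math. Appl.} 50 (2005).
\bibitem{P90} V. Y. Pan, On computations with dense structured matrices, {\em Math. Comp.} 55 (1990).
\bibitem{P01} V. Y. Pan, {\em Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.
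\bibitem{PQ} V. Y. Pan, G. Qian, Randomized preprocessing of homogeneous linear systems of equations, {\em Linear Algebra Appl.} 432 (2010).
\bibitem{PQY} V. Y. Pan, G. Qian, X. Yan, Random multipliers numerically stabilize Gaussian and block Gaussian elimination: proofs and an extension to low-rank approximation, arXiv:1406.5802.
\bibitem{PZ} V. Y. Pan, L. Zhao, Numerically safe Gaussian elimination with no pivoting, arXiv:1501.05385.
\bibitem{R1} S. M. Rump, Perron--Frobenius theory for complex matrices, {\em Linear Algebra Appl.} 363 (2003).
\bibitem{R2} S. M. Rump, Structured perturbations, Part I: normwise distances, {\em SIAM J. Matrix Anal. Appl.} 25 (2003).
\bibitem{SS} R. Shah, S. Silwal, Smoothed analysis of the condition number under low-rank perturbations, {\em Proc. APPROX/RANDOM}, 2021.
\bibitem{U} J. Urschel, On the growth factor of random matrices, arXiv:2610.06785.
\end{thebibliography}

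\end{document}
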